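\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\mbox{\,$\blacksquare$}\par\medskip}
\newcommand{\cq}{\mathcal{Q}}

\begin{document}

\title{A Short Proof of the Storage-Rate Bounds\\ for Four-Server A-XPIR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit asymmetric $X$-secure private information retrieval (A-XPIR) with $K=2$ messages and $N=4$ servers that form two disjoint communicating pairs. For this system, Nomeir and Ulukus showed that the storage overhead $\alpha$ and the download cost $\beta$ satisfy $\beta\geq\frac34$, $\alpha+2\beta\geq2$ and $\alpha+6\beta\geq3$. We give a short, self-contained proof in which storage and download are never bounded jointly. Conditioning on the contents of one communicating pair gives $\alpha\geq\frac12$ and $\beta\geq\frac34$, and all three inequalities follow by addition. The proof covers linear and non-linear codes, and needs no symmetrization, server grouping or earlier capacity theorem. For the same system we also prove $2\alpha+\beta\geq2$, so the three inequalities form an outer bound that is not tight.
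\end{abstract}

\section{Introduction}
The private information retrieval (PIR) problem, posed in \cite{chor}, asks how a user can read one of $K$ messages from $N$ servers while hiding its choice from each server. The minimum download for replicated storage was found in \cite{sj}. In $X$-secure PIR, the contents of any $X$ servers must also be independent of the messages, and a converse for this model was given in \cite{csa}. The asymmetric version (A-XPIR), where security is required only against a prescribed list of server sets, was studied in \cite{asym}. Separately, the balance between storage and download in the absence of security was studied in \cite{multiround,tsc,tian,gzt}.

Nomeir and Ulukus \cite{nu} joined these two directions. Their main theorem \cite[Theorem~1]{nu} gives three inequalities for $K=2$ messages and $N=4$ servers in two communicating pairs, each with its own argument. The first is imported from \cite[Theorem~2]{asym}, which in turn rests on the converse lemmas of \cite{csa}. The second is obtained by symmetrizing the code, grouping the servers and adapting a joint storage-download bound of \cite{tian}. The third is obtained for linear codes from Ingleton's inequality, although \cite[Remark~8]{nu} notes that it follows from the other two.

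In this paper, we observe that the second inequality needs no trade-off argument either. It follows from the first one and the bound $\alpha\geq\frac12$, which takes one line and does not use privacy. We also prove the first inequality directly, in three lines that use the same conditioning. Thus, the whole theorem follows from the chain rule and the subadditivity of entropy, for arbitrary codes.

The ingredients have known origins. The storage step is the share-size argument of secret sharing \cite{kgh}. The download step is a stripped-down form of the two-server, two-message converse of Sun and Jafar \cite{sj}, and the idea of conditioning on a secure set of servers is from Jia, Sun and Jafar \cite{csa}. Our contribution is to show that these two steps give the entire theorem. No result of the cited papers is assumed.

Section~\ref{sec_form} fixes the model. Section~\ref{sec_main} contains the proof, followed by a strengthening that the proof does not need. Section~\ref{sec_ex} shows that the constants $\frac12$ and $\frac34$ are each attained.

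\section{Problem Formulation}\label{sec_form}
The messages $W_1,W_2$ are independent and uniform on $\mathbb{F}_q^L$, and entropies are in $q$-ary units. Server $n\in[4]$ stores $S_n$, an arbitrary randomized encoding of the messages. We number the servers so that the links are $1\leftrightarrow2$ and $3\leftrightarrow4$. Security against these links means
\begin{align}\label{security}
I(W_1,W_2;S_1,S_2)=I(W_1,W_2;S_3,S_4)=0.
\end{align}

To retrieve $W_k$, the user sends $Q_n^{[k]}$ to server $n$. Let $\cq$ be the collection of these queries over all $n\in[4]$ and $k\in[2]$. The user generates them without any knowledge of the data,
\begin{align}\label{indep}
I(\cq;W_1,W_2,S_1,\ldots,S_4)=0.
\end{align}
Privacy requires the distribution of each server's query to be the same for both messages,
\begin{align}\label{privacy}
Q_n^{[1]}\sim Q_n^{[2]},\quad n\in[4].
\end{align}
Each answer is a function of the query and the local storage,
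\begin{align}\label{answer}
A_n^{[k]}=\phi_n(Q_n^{[k]},S_n),
\end{align}
and the four answers allow the user to decode,
\begin{align}\label{decode}
H(W_k|A_1^{[k]},\ldots,A_4^{[k]},\cq)=0,\quad k\in[2].
\end{align}

Let $D_n$ be the download from server $n$. It may be measured by the entropy of the answer, or by the expected length of an answer whose length is set by the query. In both cases $D_n\geq H(A_n^{[1]}|\cq)$, which is all we use. As in \cite{nu}, with $N=4$ and $K=2$, the two costs are
\begin{align}\label{costs}
\alpha=\frac{1}{8L}\sum_{n=1}^4H(S_n),\qquad \beta=\frac{1}{4L}\sum_{n=1}^4D_n.
\end{align}
Thus, $\beta=\frac{1}{NR}$, where $R=L/\sum_nD_n$ is the rate. We write $\mathcal{R}$ for the set of pairs $(\alpha,\beta)$ of all schemes that satisfy \eqref{security}--\eqref{decode}.

\begin{remark}
Conditions \eqref{security} and \eqref{indep} spell out two standing assumptions of \cite{nu}. The first is the definition of asymmetric security \cite[(3)]{asym}. The second is the usual joint form of the assumption that the user has no prior information \cite[(9)]{csa}, on which the rate bound quoted in \cite{nu} also relies. Unlike \cite{nu}, we do not assume that the code is linear or built from groups of servers.
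\end{remark}

\section{Main Results}\label{sec_main}

\begin{theorem}\label{main}
For $K=2$ messages and $N=4$ servers with links $1\leftrightarrow2$ and $3\leftrightarrow4$, every $(\alpha,\beta)\in\mathcal{R}$ satisfies
\begin{align}\label{box}
\alpha\geq\frac12,\qquad\beta\geq\frac34.
\end{align}
In particular, it satisfies the inequalities of \cite[Theorem~1]{nu},
\begin{align}\label{three}
\beta\geq\frac34,\quad\alpha+2\beta\geq2,\quad\alpha+6\beta\geq3.
\end{align}
\end{theorem}

\begin{remark}
The storage in \eqref{costs} is normalized by $KL$, following the definition \cite[(11)]{nu}. The calculations in \cite{nu} normalize it by $L$ instead. That convention doubles $\alpha$, so Theorem~\ref{main} gives \eqref{three} under either reading.
\end{remark}

\begin{Proof}
Let $Z=(S_1,S_2,\cq)$. By \eqref{security} and \eqref{indep}, the variables $W_1$, $W_2$ and $Z$ are mutually independent. Also, $Z$ determines the answers of servers $1$ and $2$. Hence, by \eqref{decode},
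\begin{align}\label{key}
\text{given $Z$, the pair $(A_3^{[k]},A_4^{[k]})$ determines $W_k$.}
\end{align}

To bound the storage, note that given $Z$, the pair $(S_3,S_4)$ determines the answers in \eqref{key} for both values of $k$. Thus,
\begin{align}\label{storage}
H(S_3)+H(S_4)\geq H(W_1,W_2|Z)=2L.
\end{align}

To bound the download, let $u_n=H(A_n^{[k]}|W_1,Z)$ for $n\in\{3,4\}$. Fixing the value of $\cq$ does not change the joint distribution of the messages and the storage, by \eqref{indep}, so
\begin{align}\label{average}
u_n=\sum_x\mathbb{P}[Q_n^{[k]}=x]\,H\big(\phi_n(x,S_n)\,|\,W_1,S_1,S_2\big).
\end{align}
By \eqref{privacy}, this number is the same for $k=1$ and $k=2$. Taking $k=2$ and using \eqref{key},
\begin{align}\label{half}
u_3+u_4\geq H(W_2|W_1,Z)=L.
\end{align}
Choose $n\in\{3,4\}$ with $u_n\geq\frac L2$. Taking $k=1$ and using \eqref{key},
\begin{align}
D_3+D_4&\geq H(A_3^{[1]},A_4^{[1]}|Z)\nonumber\\
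&\geq H(W_1,A_n^{[1]}|Z)=L+u_n\geq\tfrac32L.\label{download}
\end{align}

The hypotheses are unchanged when the two pairs are exchanged, so \eqref{storage} and \eqref{download} also hold for servers $1$ and $2$. Therefore, $\sum_nH(S_n)\geq4L$ and $\sum_nD_n\geq3L$, which is \eqref{box}. Finally, $\alpha+2\beta\geq\frac12+\frac32=2$ and $\alpha+6\beta\geq\frac12+\frac92=5\geq3$.
\end{Proof}

The two bounds in \eqref{box} cannot be tight at the same time. To show this, we run the argument of Tian \cite[Theorem~1]{tian} inside one pair, conditioned on the same variable $Z$.

\begin{theorem}\label{extra}
In the setting of Theorem~\ref{main}, every $(\alpha,\beta)\in\mathcal{R}$ satisfies $2\alpha+\beta\geq2$.
\end{theorem}

\begin{Proof}
By \eqref{key}, the triple $(Z,S_3,A_4^{[k]})$ determines $W_k$. Hence,
\begin{align}
H(S_3)+D_4&\geq H(S_3,A_4^{[1]}|Z)\\
&=L+H(S_3,A_4^{[1]}|W_1,Z)\\
&=L+H(S_3,A_4^{[2]}|W_1,Z)\label{swap}\\
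&\geq L+H(W_2|W_1,Z)=2L,
\end{align}
where \eqref{swap} follows from \eqref{privacy} and the expansion \eqref{average}, written for the pair $(S_3,\phi_4(x,S_4))$. The same bound holds with $(3,4)$ replaced by $(4,3)$, $(1,2)$ or $(2,1)$. The sum of the four bounds is $8L\alpha+4L\beta\geq8L$.
\end{Proof}

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, every $(\alpha,\beta)\in\mathcal{R}$ satisfies
\begin{align}
\alpha+2\beta=\tfrac12(2\alpha+\beta)+\tfrac32\beta\geq\tfrac{17}{8}.
\end{align}
\end{corollary}

\begin{remark}
The set defined by \eqref{three} is called the achievable region in \cite{nu}, although Theorem~1 there asserts only the converse. By Corollary~\ref{cor}, no scheme approaches its boundary line $\alpha+2\beta=2$, so that set is only an outer bound.
\end{remark}

\section{Illustrative Example}\label{sec_ex}
We now check that each bound in \eqref{box} is attained. Let $L=2$, $W_1=(a_1,a_2)$ and $W_2=(b_1,b_2)$. For two vectors $U,V$ computed from the messages, we use the padding of \cite{asym,nu},
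\begin{align}
S_1&=U+N_1,& S_3&=N_1,\\
S_2&=V+N_2,& S_4&=N_2,
\end{align}
where $N_1,N_2$ are uniform and independent of each other and of the messages. The contents of each communicating pair are uniform for every value of the messages, so \eqref{security} holds. The user learns a coordinate of $U$ by requesting it from servers $1$ and $3$ and subtracting. It learns a coordinate of $V$ from servers $2$ and $4$ in the same way.

First, take $U=W_1$ and $V=W_2$, and download everything. Each server stores and sends two symbols, so $(\alpha,\beta)=(\frac12,1)$. This attains the storage bound in \eqref{box}, as well as Theorem~\ref{extra}.

Next, take $U=(a_1,a_2,b_1,b_2)$ and $V=(a_1+b_1,a_2+b_2)$, which is two copies of the two-server code in \cite[Section~IV-A]{gzt}. The user draws $(i,j)$ uniformly from $\{(1,2),(2,1)\}$ and follows Table~\ref{tab}. Both symbols of the desired message are then decodable. Servers $1$ and $3$ get the same query in both columns, while servers $2$ and $4$ are asked for one uniformly distributed coordinate, so \eqref{privacy} holds. In total, $12$ symbols are stored and $6$ are downloaded. Thus, $(\alpha,\beta)=(\frac34,\frac34)$, which attains the download bound in \eqref{box}. The same point is reached in \cite{nu} with $L=4$.

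\begin{table}[t]
\centering
\caption{Requested coordinates, with the noise omitted.}
\label{tab}
\begin{tabular}{|c|c|c|}
\hline
Servers & Retrieving $W_1$ & Retrieving $W_2$\\
\hline
$1$ and $3$ & $a_i,\ b_j$ & $a_i,\ b_j$\\
\hline
$2$ and $4$ & $a_j+b_j$ & $a_i+b_i$\\
\hline
\end{tabular}
\end{table}

\begin{remark}
We do not reprove the separate bound for $g$ groups in \cite[Theorem~2]{nu}, because it does not hold without further restrictions on the storage. For $K=2$, links $\{1,2,3\}$ and $\{4,5,6\}$, and groups $\{i,i+3\}$, $i\in[3]$, it reads $4\alpha+2\beta\geq6$. Take $L=3$, let group $i$ store $(a_i,b_i)$ padded as above, and download everything. Then $\beta=\frac23$ and $\alpha=\frac13$, or $\alpha=\frac23$ if storage is normalized by $L$. In both cases $4\alpha+2\beta\leq4$.
\end{remark}

\section{Conclusion}
For A-XPIR with two messages and two disjoint communicating pairs of servers, we derived the three inequalities of \cite[Theorem~1]{nu} from the separate bounds $\alpha\geq\frac12$ and $\beta\geq\frac34$. Both come from conditioning on one pair, both hold for arbitrary codes, and each is attained. The inequality $2\alpha+\beta\geq2$ shows that they are not attained together. We have not determined the exact boundary of $\mathcal{R}$ for $\frac12<\alpha<\frac34$.

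\end{document}
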